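\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[letterpaper,left=0.9in,right=0.9in,top=1in,bottom=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Prox}{\mathsf{Prox}}
\newcommand{\Mean}{\mathsf{Mean}}

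\title{Optimal Differentially Private Smooth Stochastic Minimax Optimization\\ in One Pass and Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth differentially private stochastic minimax optimization (DP-SMO) with $n$ samples. Let $\beta$ be the smoothness parameter after normalizing the Lipschitz constant and the diameter to one. For convex-concave objectives, the fast algorithms of Zhang, Thekumparampil, Oh and He and of Bassily, Guzm\'an and Menart use $\tilde\cO(n+n\beta)$ gradients and miss the optimal duality gap by up to $\log^2 n$. We give a one-pass algorithm that uses $\tilde\cO(n+\sqrt n\beta)$ gradients in general, and $\cO(n)$ gradients when $\beta\le n^{1/2-c}$ for a constant $c>0$. Its population strong duality gap is optimal up to a factor $\cO(\log^{3/2}(2+\beta))$. For bounded $\beta$, the optimal rate is therefore attained in linear time, with no logarithmic loss in either quantity. A second algorithm removes the remaining factor for every $\beta$ when the dimension is moderate. For strongly-convex--strongly-concave objectives with condition number $\kappa$, we reduce the complexity from $\tilde\cO(n+\sqrt n\kappa)$ to $\tilde\cO(n+\kappa)$ and remove the polynomial dependence of the gap on $\kappa$.
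\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DR} limits what a trained model can reveal about any one training sample. For smooth differentially private stochastic convex optimization (DP-SCO), its cost is well understood. With $n$ samples in dimension $d$, and with $L$-Lipschitz losses on a domain of diameter $D$, the optimal excess risk under $(\varepsilon,\delta)$-DP is of order $LD\min\{\alpha,1\}$ \cite{BST,BFTT,SU}, where
\begin{equation}\label{eq:alpha}
\alpha\triangleq\frac1{\sqrt n}+\frac{\nu}{n},\qquad \nu\triangleq\frac{\sqrt{2d\ln(1.25/\delta)}}{\varepsilon}.
\end{equation}
Feldman, Koren and Talwar \cite{FKT} attain this rate with $\cO(n)$ gradients for $\ell$-smooth losses whenever $\beta\triangleq\ell D/L$ is $\cO(n\alpha)$. This range includes $\beta=\sqrt n$.

Much less is known for differentially private stochastic minimax optimization (DP-SMO),
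\[
\min_{x\in\cX}\max_{y\in\cY}\;F(x,y)\triangleq\bE_\xi[f(x,y;\xi)],
\]
with $f$ smooth and convex-concave. Zhang, Thekumparampil, Oh and He \cite{ZTOH} obtained a weak duality gap of $\cO(LD\alpha\log^2n)$ with $\tilde\cO(n+n\beta)$ gradients. They asked whether the logarithms in the utility and in the complexity can be removed. Bassily, Guzm\'an and Menart \cite{BGM23} extended the guarantee to the strong duality gap, with similar logarithms and complexity. Both complexity bounds are near-linear only for polylogarithmic $\beta$, and both reach $n^{3/2}$ at $\beta=\sqrt n$.

These losses have two causes. Each phase of the existing algorithms solves an empirical problem to high accuracy, which costs $\sqrt n$ times its condition number. Moreover, there are about $\log n$ phases, and each needs an equal share of the data. We address the first cause by taking implicit steps on one sample at a time. We address the second by confining each phase to a small ball and privatizing only gradient \emph{differences} inside it, so that late phases need little data. Our contributions are as follows, where $c>0$ is any constant (see also Table~\ref{tab:compare}).

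$\bullet$ For convex-concave objectives, we obtain a strong gap of $\cO(LD\alpha\log^{3/2}(2+\beta))$ in one pass (Theorem~\ref{thm:cc}). The gradient complexity is $\tilde\cO(n+\beta/\alpha)$, which is near-linear in the whole smoothness range of \cite{FKT}. It is $\cO(n)$ for $\beta\le n^{1/2-c}$. For $\beta=\cO(1)$ this answers the question of \cite{ZTOH}, and does so for the strong gap.

$\bullet$ If $\nu^2\le n^{1-c}$, we obtain the optimal strong gap $\cO(LD/\sqrt n)$ for every $\beta$, with the same complexity (Theorem~\ref{thm:moderate}).

$\bullet$ For $\mu$-strongly-convex--strongly-concave (SC-SC) objectives with $\kappa=\ell/\mu$, we obtain a strong gap of $\cO((L^2\alpha^2/\mu)\log^3(2+\kappa\alpha))$ with $\tilde\cO(n+\kappa)$ gradients (Theorem~\ref{thm:scsc}). This is the optimal rate in linear time for all $\kappa=\cO(1/\alpha)$. The bound of \cite{ZTOH} loses a factor of up to $\kappa^2$ and assumes interior saddle points.

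\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\caption{Population guarantees for smooth DP-SMO. Utility is given up to constants, in units of $L^2/\mu$ (SC-SC) or $LD$ (C-C). Here $\Lambda=\log(2+\min\{\beta,n\})$, and $c>0$ is a constant. The last row assumes $\nu^2\le n^{1-c}$.}
\label{tab:compare}
\begin{tabular}{cccccc}
\toprule
Settings & Lower bound & Algorithm & Gap & Utility & Complexity\\
\midrule
SC-SC & $\alpha^2$ & \cite{ZTOH} & strong & $\kappa^2\alpha^2$ & $\tilde\cO(n+\sqrt n\kappa)$\\
 & & Thm.~\ref{thm:scsc} & strong & $\alpha^2\log^3(2+\kappa\alpha)$ & $\tilde\cO(n+\kappa)$; $\cO(n)$ if $\kappa\le n^{1-c}$\\
\midrule
C-C & $\alpha$ & \cite{ZTOH} & weak & $\alpha\log^2n$ & $\tilde\cO(n+n\beta)$\\
 & & \cite{BGM23} & strong & $\frac{\log^{3/2}n}{\sqrt n}+\frac{\nu\log^2n}{n}$ & $\tilde\cO(n+n\beta)$\\
 & & Thm.~\ref{thm:cc} & strong & $\frac{\Lambda}{\sqrt n}+\frac{\nu\Lambda^{3/2}}{n}$ & $\tilde\cO(n+\sqrt n\beta)$; $\cO(n)$ if $\beta\le n^{1/2-c}$\\
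 & & Thm.~\ref{thm:moderate} & strong & $\frac1{\sqrt n}$ & $\tilde\cO(n+\sqrt n\beta)$; $\cO(n)$ if $\beta\le n^{1/2-c}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Works:}
Boob and Guzm\'an \cite{BG} and Yang et al.\ \cite{Yang} obtained the optimal weak gap in super-linear time. The works closest to ours are \cite{ZTOH} and \cite{BGM23}. The latter adapts the recursive regularization of Allen-Zhu \cite{AZ}, and also treats nonsmooth losses with $\cO(\min\{n^{3/2},n^2\varepsilon^{3/2}/\sqrt d\})$ gradients. It was extended to other geometries and to variational inequalities in \cite{BGM24}. The lower bounds in Table~\ref{tab:compare} are inherited from minimization \cite{BST,BFTT,SU}, for $\alpha\le1$ and the usual range of $\delta$.

Several of our tools come from earlier work. Phased output perturbation of a stable one-pass method is due to \cite{FKT}. Stochastic proximal point methods for monotone operators are analyzed in \cite{Bianchi,SCR}, and their stability for minimax problems in \cite{FO,BG}. Recursive gradient estimators originate with SARAH \cite{SARAH} and are used to lower sensitivity in DP-SCO in \cite{AFKT,CGT}.

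Without privacy, increasing regularization yields small residuals for stochastic monotone problems \cite{CL,JLZ}. Lee and Kim \cite{LK} remove logarithms from such bounds by same-sample variance reduction. Zhou \cite{Zhou} removes a logarithm for finite sums by switching to a centered iteration once the regularization is large, which is similar in spirit to our late phases. Privacy adds the need for a worst-case sensitivity bound in every phase. We enforce it by ball constraints, and use a private test to detect the runs in which these constraints did harm.

\paragraph{Notations:}
We write $\norm{\cdot}$ for the Euclidean norm and $\log$ for the base-two logarithm. For a nonempty closed convex set $\cC$, $\Pi_\cC$ is the projection and $N_\cC$ is the normal cone. An operator $A$ is monotone if $\ip{a-a'}{z-z'}\ge0$ for all $a\in A(z)$ and $a'\in A(z')$. The constants in $\cO$ are absolute, except for a dependence on $c$ where $c$ appears, and $\tilde\cO$ hides logarithms. We assume $n\ge2$. As in \cite{ZTOH}, time is measured by the number of single-sample gradient evaluations, and our counts hold in the worst case. The algorithms also use a proportional number of projections onto the domain or its intersection with a ball. \emph{One pass} means that a sample is never revisited after the next one is read.

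\section{Preliminaries}

\subsection{Differential Privacy}

\begin{definition}
Two datasets of size $n$ are neighboring if they differ in one position. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\bP(\mathcal A(S)\in E)\le e^\varepsilon\bP(\mathcal A(S')\in E)+\delta$ for all neighboring $S,S'$ and all events $E$.
\end{definition}

Fix $\varepsilon,\delta\in(0,1)$. Every occurrence of $\zeta$ denotes a fresh draw from $\mathcal N(0,(\nu^2/d)I_d)$, so $\bE\zeta=0$ and $\bE\norm\zeta^2=\nu^2$. The sensitivity of a map $u$ is the supremum of $\norm{u(S)-u(S')}$ over neighboring datasets.

\begin{lemma}[\cite{DR,McSherry}]\label{lm:dp}
If $u$ has sensitivity at most $\Delta$, then $u(S)+\Delta\zeta$ is $(\varepsilon,\delta)$-DP. Suppose that a sequence of mechanisms reads disjoint batches fixed in advance, and that each is $(\varepsilon,\delta)$-DP for every value of the earlier outputs. Then the whole sequence is $(\varepsilon,\delta)$-DP.
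\end{lemma}

Let $\phi(m)\triangleq1/\sqrt m+\nu/m$. For a function $\psi$ with $\norm{\psi(\xi)}\le\sigma$ and $m$ fresh samples, define
\[
\Mean(\psi,\sigma,m)\triangleq\frac1m\sum_{t=1}^m\psi(\xi_t)+\frac{2\sigma}m\zeta .
\]
This is an $(\varepsilon,\delta)$-DP unbiased estimate of $\bE\psi$, with mean squared error at most $4\sigma^2\phi(m)^2$.

\subsection{Stochastic Minimax Optimization}

Let $\cZ=\cX\times\cY\subset\bR^d$ be closed and convex, with $d=d_x+d_y$. Fix a point $z_0=(x_0,y_0)\in\cZ$. For $z=(x,y)\in\cZ$, let
\[
\Gap(z)\triangleq\max_{y'\in\cY}F(x,y')-\min_{x'\in\cX}F(x',y).
\]
We bound the \emph{population strong duality gap} $\bE\Gap(\tilde z)$, where the expectation is over $n$ i.i.d.\ samples and the noise. It dominates the weak gap $\max_y\bE F(\tilde x,y)-\min_x\bE F(x,\tilde y)$.

\begin{assumption}\label{asp:cc}
For every $\xi$, $f(\cdot,\cdot;\xi)$ is convex-concave and differentiable on $\cZ$. Its gradient is bounded by $L$ and is $\ell$-Lipschitz on $\cZ$, where $L,\ell>0$.
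\end{assumption}

Under this assumption $\Gap$ is $\sqrt2L$-Lipschitz, and $g(z;\xi)\triangleq(\nabla_xf,-\nabla_yf)$ is monotone, $\ell$-Lipschitz and bounded by $L$. Put $G=\bE_\xi\, g(\cdot;\xi)$ and $A=G+N_\cZ$. The saddle points $z^*$ are the solutions of $0\in A(z^*)$.

For a continuous monotone $B:\cC\to\bR^d$ and $u\in\bR^d$, the \emph{resolvent} $R^\cC_B(u)$ is the point $z\in\cC$ with
\[
z=\Pi_\cC(u-B(z)),\qquad\text{or equivalently}\qquad u-z\in B(z)+N_\cC(z).
\]
It exists and is unique, because it solves a strongly monotone variational inequality \cite[Theorem 2.3.3]{FP}.

\section{Differentially Private Proximal Steps}\label{sec:prox}

We begin with the simpler task of privately computing one resolvent of a population operator. An explicit step $z\mapsto z-B(z)$ can expand distances when $B$ is merely monotone, so the stability argument of \cite{FKT} does not apply. Implicit steps do not expand distances, and they are cheap when $B$ has a small Lipschitz constant. The next lemma collects these standard facts. Proofs for this section are in Appendix~\ref{app:prox}.

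\begin{lemma}\label{lm:step}
Let $B,B':\cC\to\bR^d$ be continuous and monotone.
\begin{enumerate}
\item[(a)] If $z=R^\cC_B(u)$ and $z'=R^\cC_{B'}(u')$, then $\norm{z-z'}\le\norm{u-u'-B(z')+B'(z')}$.
\item[(b)] If $B$ is $q$-Lipschitz and bounded by $b$, a deterministic procedure finds $\hat R^\cC_B(u)\in\cC$ within distance $b/n$ of $R^\cC_B(u)$. It evaluates $B$ at most $\lceil\log n/\log(1/q)\rceil$ times if $q\le1/2$, and $\cO(q\log n)$ times otherwise.
\end{enumerate}
\end{lemma}

Algorithm~\ref{algo:prox} takes one such step per sample, with step size $1/(\lambda t)$. Up to a constant, it has the sensitivity of the regularized empirical solution used in \cite{ZTOH,BGM23}, although it never computes that solution.

\begin{algorithm}[ht]
\caption{$\Prox(\cC,H,\sigma,u,\lambda,m)$: One-Pass Private Proximal Step}\label{algo:prox}
\begin{algorithmic}[1]
\REQUIRE Set $\cC$, operator $H(\cdot;\xi)$, bound $\sigma$, center $u$, parameter $\lambda>0$, fresh samples $\xi_1,\dots,\xi_m$.
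\STATE Set $\hat z_0=u$.
\FOR{$t=1,\dots,m$}
\STATE $\hat z_t=\hat R^\cC_{B_t}\big(((t-1)\hat z_{t-1}+u)/t\big)$, where $B_t=H(\cdot;\xi_t)/(\lambda t)$.
\ENDFOR
\ENSURE $\tilde z=\Pi_\cC\big(\hat z_m+\frac{4\sigma}{\lambda m}\zeta\big)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:prox}
Let $1\le m\le n$. Suppose that every $H(\cdot;\xi)$ is monotone, $\ell$-Lipschitz and bounded by $\sigma$ on $\cC$, and let $\bar H=\bE_\xi H(\cdot;\xi)$. Then Algorithm~\ref{algo:prox} is $(\varepsilon,\delta)$-DP, and
\[
\bE\norm{\tilde z-R^\cC_{\bar H/\lambda}(u)}^2\le\frac{16\sigma^2\phi(m)^2}{\lambda^2}.
\]
For every $\gamma\in(0,1]$, the number of evaluations of $H$ is $\cO(m/\gamma+(\ell/\lambda)n^\gamma\log^2n)$.
\end{lemma}

\section{Differentially Private Stochastic Minimax Optimization}

Our rates are expressed through
\[
\alpha_\Lambda\triangleq\sqrt\Lambda\,\phi(n/\Lambda)=\frac{\Lambda}{\sqrt n}+\frac{\Lambda^{3/2}\nu}{n},
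\qquad K\triangleq\Big\lceil\frac{\log n}2\Big\rceil .
\]
For $\Lambda\ge1$ we have $\alpha\le\alpha_\Lambda\le\Lambda^{3/2}\alpha$.

\subsection{Linear Time Algorithms for Smooth Strongly-Convex--Strongly-Concave Functions}

\begin{assumption}\label{asp:scsc}
Assumption~\ref{asp:cc} holds, and every $f(x,y;\xi)$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\end{assumption}

One call to $\Prox$ gives a point within distance $\cO(L\alpha/\mu)$ of $z^*$. Converting this distance into a duality gap would cost powers of $\kappa$. We control instead the residual
\[
r(z)\triangleq\lambda_*\norm{z-R^\cZ_{G/\lambda_*}(z)},\qquad\lambda_*\triangleq\mu\sqrt n .
\]
The next two lemmas are elementary and are proved in Appendix~\ref{app:support}. The first converts residuals into gaps. The second shows that the errors of successive proximal steps add up in squares, whatever their step sizes.

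\begin{lemma}\label{lm:gap}
Under Assumption~\ref{asp:scsc}, every $z\in\cZ$ satisfies $r(z)\le L$ and $\Gap(z)\le r(z)^2/\mu+L^2/(\mu n)$.
\end{lemma}

\begin{lemma}\label{lm:squares}
Let $A'$ be monotone and $\lambda>0$. If $a\in A'(w)$ and $a'=\lambda(p-w')\in A'(w')$, then
\[
\norm{a'}^2\le\norm a^2+\lambda^2\norm{p-w}^2 .
\]
\end{lemma}

Algorithm~\ref{algo:scsc} takes proximal steps in balls of halving radius, while maintaining a private estimate $h_k$ of $G(p_k)$. Phase $k$ sees its samples only through $g(z;\xi)-g(p_k;\xi)$. After $\Lambda$ phases the bound on these differences decays geometrically, so the remaining phases can share a constant fraction of the data. We set
\begin{equation}\label{eq:Lambda}
\Lambda=\min\{K,\lceil\log(2+\kappa\alpha)\rceil\},\qquad
\pi_0=1,\qquad
\pi_k=\begin{cases}1/\Lambda,&1\le k\le\Lambda,\\ (k-\Lambda)^{-2},&k>\Lambda.\end{cases}
\end{equation}
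A ball may exclude the point that we want to compute. Enlarging the balls until this has probability $1/n$ would bring back a dependence on $n$. We allow a small constant failure probability instead, test the result, and retry on half as much data.

\begin{algorithm}[ht]
\caption{Recentered Output Perturbation for SC-SC Minimax Problems}\label{algo:scsc}
\begin{algorithmic}[1]
\REQUIRE $n$ samples, parameters $L,\ell,\mu$, constants $c_1=2^{12}$, $c_2=2^{25}$. Each call to $\Prox$ or $\Mean$ reads a fresh batch.
\FOR{$j=1,\dots,J\triangleq\lceil(\log n)/5\rceil$}
\STATE Set $s=2^j$, $\tau=c_2s^2L\alpha_\Lambda$ and $m_k=\lfloor n\pi_k/(9s)\rfloor$ for $k\ge0$.
\STATE Set $\rho_k=2^{-k}c_1sL\alpha/\mu$, $\lambda_k=\tau/\rho_k$ and $\sigma_k=\min\{2L,\ell\rho_k\}$ for $k\ge1$.
\STATE $p_1=\Prox(\cZ,H_0,3L,z_0,\mu,m_0)$, where $H_0(z;\xi)=g(z;\xi)-\mu(z-z_0)$.
\STATE $h_1=\Mean(g(p_1;\cdot),L,m_0)$.
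\FOR{$k=1,\dots,K$}
\STATE Set $\cC_k=\{z\in\cZ:\norm{z-p_k}\le\rho_k\}$ and $H_k(z;\xi)=g(z;\xi)-g(p_k;\xi)$.
\STATE $p_{k+1}=\Prox(\cC_k,H_k,\sigma_k,p_k-h_k/\lambda_k,\lambda_k,m_k)$.
\STATE $h_{k+1}=h_k+\Mean(H_k(p_{k+1};\cdot),\sigma_k,m_k)$.
\ENDFOR
\STATE $p'=\Prox(\cZ,g,L,p_{K+1},\lambda_*,m_0)$.
\STATE If $\lambda_*\norm{p_{K+1}-p'}\le4\tau$, accept $\tilde z=p_{K+1}$ and stop.
\ENDFOR
\ENSURE The accepted point $\tilde z$, or $\tilde z=z_0$ if no attempt is accepted.
\end{algorithmic}
\end{algorithm}

Since $s\le2n^{1/5}$ and $\pi_k\ge K^{-2}$ for $k\le K$, all batches are nonempty once $n$ exceeds an absolute constant. For smaller $n$ the algorithm returns $z_0$. We have not optimized the constants.

\begin{lemma}\label{lm:attempt}
Under Assumption~\ref{asp:scsc}, each attempt of Algorithm~\ref{algo:scsc} is accepted with probability at least $31/32$, and it satisfies $\bE[r(p_{K+1})^2\mathbf 1\{\text{accepted}\}]\le33\tau^2$.
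\end{lemma}

\begin{proof}[Proof Sketch]
Phase $k$ approximates a proximal step for $A+b_k$, where $b_k=h_k-G(p_k)$ is a martingale. The ball constraint has no effect while the residual of this step is at most $\tau$. By Lemmas~\ref{lm:prox} and \ref{lm:squares}, the squared residual then grows by $\cO(\sigma_k^2\phi(m_k)^2)$ in expectation. These increments sum to a small fraction of $\tau^2$, so a stopping argument applies. The full proof is in Appendix~\ref{app:scsc}.
\end{proof}

\begin{theorem}\label{thm:scsc}
Let Assumption~\ref{asp:scsc} hold, and let $\Lambda$ be as in \eqref{eq:Lambda}. Algorithm~\ref{algo:scsc} is $(\varepsilon,\delta)$-DP and makes one pass. Its output satisfies $\bE\,r(\tilde z)^2=\cO(L^2\alpha_\Lambda^2)$ and
\[
\bE\Gap(\tilde z)=\cO\left(\frac{L^2}{\mu}\left(\frac{\Lambda^2}{n}+\frac{\Lambda^3\nu^2}{n^2}\right)\right).
\]
Its gradient complexity is $\cO(n\log n+\kappa\log^3n)$. If $\kappa=\cO(n^{1-c})$ for a constant $c\in(0,1)$, it is $\cO(n)$.
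\end{theorem}

The proof is in Appendix~\ref{app:scsc}. When $\kappa=\cO(1/\alpha)$, we have both $\Lambda=\cO(1)$ and $\kappa=\cO(\sqrt n)$. The rate is then optimal and the time is linear.

\subsection{Linear Time Algorithms for Smooth Convex-Concave Functions}

The utility in Theorem~\ref{thm:scsc} depends on $\kappa$ only through $\kappa\alpha$. As a result, a single regularization gives our main theorem.

\begin{theorem}\label{thm:cc}
Let Assumption~\ref{asp:cc} hold, and let $\cZ$ have diameter at most $D$. Put $\beta=\ell D/L$ and $\Lambda=\min\{K,\lceil\log(3+\beta)\rceil\}$. There is a one-pass $(\varepsilon,\delta)$-DP algorithm whose output $(\tilde x,\tilde y)\in\cZ$ satisfies
\[
\bE\Big[\max_{y\in\cY}F(\tilde x,y)-\min_{x\in\cX}F(x,\tilde y)\Big]
=\cO\left(LD\left(\frac{\Lambda}{\sqrt n}+\frac{\Lambda^{3/2}\nu}{n}\right)\right).
\]
Its gradient complexity is $\cO(n\log n+(\beta/\alpha)\log^3n)$. If $\beta\le n^{1-c}\alpha$ for a constant $c\in(0,1)$, and in particular if $\beta\le n^{1/2-c}$, it is $\cO(n)$.
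\end{theorem}

\begin{proof}
If $\alpha_\Lambda\ge1$, return $z_0$, whose gap is at most $LD$. Otherwise set $\mu=L\alpha_\Lambda/D$ and run Algorithm~\ref{algo:scsc} on
\[
f_\mu(x,y;\xi)=f(x,y;\xi)+\frac\mu2\norm{x-x_0}^2-\frac\mu2\norm{y-y_0}^2 .
\]
This function satisfies Assumption~\ref{asp:scsc} with gradient bound $L+\mu D\le2L$ and condition number $\kappa=1+\beta/\alpha_\Lambda\le1+\beta/\alpha$. Hence $\kappa\alpha\le1+\beta$, and the parameter in \eqref{eq:Lambda} is at most the present $\Lambda$. The gap of $F$ exceeds that of $\bE f_\mu$ by at most $\mu D^2/2$. Theorem~\ref{thm:scsc} therefore gives
\[
\bE\Gap(\tilde z)\le\cO(L^2\alpha_\Lambda^2/\mu)+\mu D^2/2=\cO(LD\alpha_\Lambda).
\]
The claims on privacy and complexity follow from the same theorem.
\end{proof}

Since $\Lambda=\cO(\log n)$, this utility bound improves on that of \cite{BGM23} for every $\beta$, by a factor of order at least $\sqrt{\log n}$.

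\begin{remark}[Pure DP]
We use the noise only through Lemma~\ref{lm:dp}, $\bE\zeta=0$ and $\bE\norm\zeta^2=\nu^2$. Noise with density proportional to $e^{-\varepsilon\norm\zeta}$ satisfies these with $\delta=0$ \cite{CMS}. All our theorems therefore hold for $\varepsilon$-DP with $\nu=\sqrt{d(d+1)}/\varepsilon$.
\end{remark}

\subsection{Linear Time Algorithms with the Optimal Rate in Moderate Dimension}

Finally, we remove $\Lambda$ altogether when the privacy term of $\alpha$ is polynomially smaller than the statistical term. Following \cite{ZTOH}, we compute the two players' outputs separately and localize only one player at a time. The slack in the privacy term lets each phase shrink the scale by a polynomial factor, so a constant number of phases is enough.

For $\omega\in(0,1]$, let $f^\omega(u,y;\xi)=f(\omega u,y;\xi)$ on $\cZ^\omega=(\cX/\omega)\times\cY$, and let $g^\omega$ be its saddle operator. This function satisfies Assumption~\ref{asp:cc} with the same $L$ and $\ell$.

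\begin{algorithm}[ht]
\caption{Phased Output Perturbation with Averaged Implicit Steps}\label{algo:moderate}
\begin{algorithmic}[1]
\REQUIRE Half of the $n$ samples, number of phases $M$, parameters $L,\ell,D$.
\STATE Set $m=\lfloor n/(2M)\rfloor$, $\eta=D/(L\sqrt n)$ and $\tilde x_0=x_0$.
\FOR{$k=1,\dots,M$}
\STATE Set $\omega=\omega_k\triangleq n^{-(k-1)/(2M)}$ and $(\hat u_0,\hat y_0)=(\tilde x_{k-1}/\omega,y_0)$. Take fresh samples $\xi_1,\dots,\xi_m$.
\STATE For $t=1,\dots,m$, let $(\hat u_t,\hat y_t)=\hat R^{\cZ^\omega}_{B_t}(\hat u_{t-1},\hat y_{t-1})$, where $B_t=\eta g^\omega(\cdot;\xi_t)$.
\STATE $\tilde x_k=\Pi_\cX\big(\frac\omega m\sum_{t=1}^m\hat u_{t-1}+4\omega\eta L\zeta_x\big)$, where $\zeta_x$ is the $x$-block of $\zeta$.
\ENDFOR
\ENSURE $\tilde x_M$.
\end{algorithmic}
\end{algorithm}

We obtain $\tilde y_M$ by running Algorithm~\ref{algo:moderate} on $(y,x)\mapsto-f(x,y;\xi)$ with the other half of the data.

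\begin{theorem}\label{thm:moderate}
Let Assumption~\ref{asp:cc} hold, and let $\cZ$ have diameter at most $D$. Suppose $\nu^2\le n^{1-1/M}$ for an integer $1\le M\le n/2$. Then $(\tilde x_M,\tilde y_M)$ is $(\varepsilon,\delta)$-DP, is computed in one pass, and satisfies
\[
\bE\Gap(\tilde x_M,\tilde y_M)\le162M^2\,\frac{LD}{\sqrt n}.
\]
The gradient complexity is $\cO((n+\sqrt n\beta)\log n)$. If $\beta\le n^{1/2-c}$ for a constant $c>0$, it is $\cO(n)$.
\end{theorem}

The proof is in Appendix~\ref{app:moderate}. Taking $M=\lceil1/c\rceil$ gives the last row of Table~\ref{tab:compare}.

\section{Conclusion}

Smooth DP-SMO can be solved in one pass, and in near-linear time for all $\beta=\cO(n\alpha)$. The optimal strong gap is attained with $\cO(n)$ gradients when $\beta$ is bounded, and also when $\nu^2\le n^{1-c}$ and $\beta\le n^{1/2-c}$. Two questions are not settled here. When $\beta$ is unbounded and $\nu^2\ge n^{1-o(1)}$, our rate retains a factor of up to $\log^{3/2}(2+\beta)$, and we do not know whether linear-time algorithms must lose it. We also prove no lower bound matching the term $\beta/\alpha$ in the complexity.

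\appendix

\section{Differentially Private Proximal Steps}\label{app:prox}

\subsection{Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:step}]
(a) Let $u''=u'+B(z')-B'(z')$. Then $u''-z'\in(B+N_\cC)(z')$ and $u-z\in(B+N_\cC)(z)$. Monotonicity gives $\norm{z-z'}^2\le\ip{u-u''}{z-z'}$, and the claim follows by Cauchy--Schwarz.

(b) Let $z^\circ=R_B^\cC(u)$. Start from $\Pi_\cC(u)$, which is within distance $b$ of $z^\circ$. If $q\le1/2$, iterate the map $z\mapsto\Pi_\cC(u-B(z))$. It is a $q$-contraction with fixed point $z^\circ$, which gives the first count.

If $q>1/2$, use Tseng's iteration \cite{Tseng} with $\theta=1/(2q)$:
\[
w=\Pi_\cC\Big(\frac{z-\theta B(z)+\theta u}{1+\theta}\Big),\qquad v=z-w+\theta(B(w)-B(z)),\qquad z^+=\Pi_\cC(z-v).
\]
The operator $Q(z)=\theta(z-u+B(z))+N_\cC(z)$ is $\theta$-strongly monotone, with $v\in Q(w)$ and $0\in Q(z^\circ)$. Thus $\ip{v}{w-z^\circ}\ge\theta\norm{w-z^\circ}^2$. Also $\norm{v-(z-w)}\le\norm{z-w}/2$. Therefore
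\begin{align*}
\norm{z^+-z^\circ}^2&\le\norm{z-z^\circ}^2-2\ip v{w-z^\circ}+\norm{v-(z-w)}^2-\norm{z-w}^2\\
&\le\norm{z-z^\circ}^2-\frac1q\norm{w-z^\circ}^2-\frac34\norm{z-w}^2
\le\Big(1-\frac1{q+4/3}\Big)\norm{z-z^\circ}^2,
\end{align*}
where the last step uses Cauchy--Schwarz and the triangle inequality. Hence $\lceil2(q+4/3)\ln n\rceil$ iterations suffice.
\end{proof}

\subsection{Analysis of the One-Pass Proximal Step}

\begin{proof}[Proof of Lemma~\ref{lm:prox}]
Let $z_1,\dots,z_m$ be the iterates obtained with exact resolvents in place of $\hat R$. By both parts of Lemma~\ref{lm:step},
\[
t\norm{\hat z_t-z_t}\le(t-1)\norm{\hat z_{t-1}-z_{t-1}}+\frac{\sigma}{\lambda n}.
\]
Since $m\le n$, we get $\norm{\hat z_m-z_m}\le\sigma/(\lambda m)$ for every dataset.

\emph{Privacy.} Let $z_t'$ be the exact iterates after replacing $\xi_i$. Lemma~\ref{lm:step}(a) gives
\[
t\norm{z_t-z_t'}\le(t-1)\norm{z_{t-1}-z_{t-1}'}+\frac{2\sigma}\lambda\mathbf 1\{t=i\}.
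\]
So $z_m$ has sensitivity at most $2\sigma/(\lambda m)$, and $\hat z_m$ has sensitivity at most $4\sigma/(\lambda m)$. Now apply Lemma~\ref{lm:dp}.

\emph{Utility.} Let $w=R^\cC_{\bar H/\lambda}(u)$, so that $u-w-\bar H(w)/\lambda\in N_\cC(w)$. Dividing by $t$ shows that
\[
w=R^\cC_{\bar H/(\lambda t)}\big(((t-1)w+u)/t\big).
\]
By Lemma~\ref{lm:step}(a),
\[
t\norm{z_t-w}\le\big\lVert(t-1)(z_{t-1}-w)-(H(w;\xi_t)-\bar H(w))/\lambda\big\rVert .
\]
The vector $H(w;\xi_t)-\bar H(w)$ is centered, is independent of $z_{t-1}$, and has second moment at most $\sigma^2$. Squaring, taking expectations and summing over $t$ gives $m^2\bE\norm{z_m-w}^2\le m\sigma^2/\lambda^2$. Since $w\in\cC$, the final projection does not increase the error, and
\[
\big(\bE\norm{\tilde z-w}^2\big)^{1/2}\le\frac\sigma\lambda\Big(\frac1{\sqrt m}+\frac1m+\frac{4\nu}m\Big)\le\frac{4\sigma\phi(m)}\lambda .
\]

\emph{Complexity.} Put $\chi=\ell/\lambda$, so that $B_t$ is $(\chi/t)$-Lipschitz. A step with $t\ge2\chi n^\gamma$ costs at most $\lceil1/\gamma\rceil$ evaluations. There are at most $2\chi n^\gamma$ other steps, and step $t$ costs $\cO((1+\chi/t)\log n)$. Their total cost is $\cO(\chi n^\gamma\log n+\chi\log^2n)$.
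\end{proof}

\section{Differentially Private Stochastic Minimax Optimization}

\subsection{Supporting Lemmas}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lm:squares}]
Put $b=\lambda(p-w)$, so that $\lambda(w'-w)=b-a'$. By monotonicity,
\[
0\le2\ip{a'-a}{b-a'}=\norm a^2+\norm b^2-\norm{a'}^2-\norm{a+b-a'}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gap}]
Let $w=R^\cZ_{G/\lambda_*}(z)$ and $a=\lambda_*(z-w)$. Then $a\in A(w)$ and $\norm a=r(z)$. Since $G(z)\in A(z)$, Lemma~\ref{lm:squares} gives $r(z)\le\norm{G(z)}\le L$. For every $z'=(x',y')\in\cZ$, strong convexity-concavity and $a-G(w)\in N_\cZ(w)$ give
\[
F(w_x,y')-F(x',w_y)\le\ip{G(w)}{w-z'}-\frac\mu2\norm{w-z'}^2\le\ip a{w-z'}-\frac\mu2\norm{w-z'}^2\le\frac{r(z)^2}{2\mu}.
\]
Since $\Gap$ is $\sqrt2L$-Lipschitz,
\[
\Gap(z)\le\frac{r(z)^2}{2\mu}+\frac{\sqrt2L\,r(z)}{\mu\sqrt n}\le\frac{r(z)^2}\mu+\frac{L^2}{\mu n}.\qedhere
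\]
\end{proof}

\subsection{Linear Time Algorithms for Smooth Strongly-Convex--Strongly-Concave Functions}\label{app:scsc}

We first check that every call in Algorithm~\ref{algo:scsc} meets its hypotheses, for all datasets and all earlier outputs. Each $g(\cdot;\xi)$ is $\mu$-strongly monotone and bounded by $L$, so $\mu\norm{z-z'}\le2L$ on $\cZ$. Hence $H_0$ is monotone and bounded by $3L$. It is $\ell$-Lipschitz because
\[
\norm{g(z;\xi)-g(z';\xi)-\mu(z-z')}^2\le(\ell^2-\mu^2)\norm{z-z'}^2 .
\]
For $k\ge1$, $H_k$ is monotone, $\ell$-Lipschitz and bounded by $\sigma_k$ on $\cC_k$, and $p_{k+1}\in\cC_k$. We also note that $\lambda_{k+1}=2\lambda_k$ and $\lambda_k\ge2^k\mu$. In particular, $\lambda_{K+1}\ge\lambda_*$.

\begin{proof}[Proof of Lemma~\ref{lm:attempt}]
\emph{Step 1: the total variance.} Put $v_0=L^2\phi(m_0)^2$, $v_k=\sigma_k^2\phi(m_k)^2$ for $k\ge1$, and $V=\sum_{k=0}^Kv_k$. Since $m_k\ge n\pi_k/(18s)$, we have $\phi(m_k)\le18s\,\phi(n\pi_k)$. Thus
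\[
v_0\le(18sL\alpha)^2,\qquad\sum_{k=1}^\Lambda v_k\le4(18sL\alpha_\Lambda)^2 .
\]
Indices $k=\Lambda+i\le K$ with $i\ge1$ occur only if $\Lambda<K$, and then $2^\Lambda\ge\kappa\alpha$. For these indices,
\[
\sigma_k\le\ell\rho_k\le2^{-i}c_1sL,\qquad\phi(m_k)\le18s\,i^2\alpha .
\]
Using $\sum_{i\ge1}i^44^{-i}<5$ and $c_2=2^{13}c_1$, we conclude that
\begin{equation}\label{eq:V}
V\le10(18c_1s^2L\alpha_\Lambda)^2\le2^{-14}\tau^2 .
\end{equation}

\emph{Step 2: the estimation errors.} Let $\cF_k$ be generated by $p_1,h_1,\dots,p_k,h_k$, and let $b_k=h_k-G(p_k)$. The increment $b_{k+1}-b_k$ is the error of a call to $\Mean$ whose batch is independent of $\cF_k$ and $p_{k+1}$. Therefore
\begin{equation}\label{eq:mart}
\bE[b_{k+1}-b_k\mid\cF_k]=0,\qquad\bE[\norm{b_{k+1}-b_k}^2\mid\cF_k]\le4v_k .
\end{equation}
Similarly $\bE\norm{b_1}^2\le4v_0$, and hence $\bE\norm{b_{K+1}}^2\le4V$.

\emph{Step 3: one phase.} For $1\le k\le K+1$, define the $\cF_k$-measurable vectors
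\[
w_k=R^\cZ_{G/\lambda_k}(p_k-b_k/\lambda_k),\qquad a_k=\lambda_k(p_k-w_k)\in A(w_k)+b_k .
\]
These are defined without the ball constraint. Suppose that $k\le K$ and $\norm{a_k}\le\tau$. Then $\norm{w_k-p_k}\le\rho_k$, so $w_k\in\cC_k$. The mean $\bar H_k=G-G(p_k)$ satisfies $\bar H_k+h_k=G+b_k$, and $N_\cZ(w_k)\subset N_{\cC_k}(w_k)$. It follows that
\[
w_k=R^{\cC_k}_{\bar H_k/\lambda_k}(p_k-h_k/\lambda_k).
\]
By Lemma~\ref{lm:prox}, $\lambda_{k+1}^2\bE[\norm{p_{k+1}-w_k}^2\mid\cF_k]\le64v_k$.

Now $a_k+b_{k+1}-b_k\in A(w_k)+b_{k+1}$. Lemma~\ref{lm:squares}, applied to the operator $A+b_{k+1}$, gives
\[
\norm{a_{k+1}}^2\le\norm{a_k+b_{k+1}-b_k}^2+\lambda_{k+1}^2\norm{p_{k+1}-w_k}^2 .
\]
Together with \eqref{eq:mart}, this yields
\begin{equation}\label{eq:drift}
\bE[\norm{a_{k+1}}^2\mid\cF_k]\le\norm{a_k}^2+68v_k\qquad\text{on the event }\{\norm{a_k}\le\tau\}.
\end{equation}

\emph{Step 4: the initial point.} The resolvent approximated by $p_1$ solves $w=\Pi_\cZ(w-G(w)/\mu)$, so it equals $z^*$. By Lemma~\ref{lm:prox},
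\[
\big(\bE\norm{p_1-z^*}^2\big)^{1/2}\le\frac{12L\phi(m_0)}\mu\le\frac{216sL\alpha}\mu=\frac{432}{c_1}\rho_1\le\frac{\rho_1}8 .
\]
Since $b_1\in A(z^*)+b_1$, Lemma~\ref{lm:squares} gives
\[
\bE\norm{a_1}^2\le\bE\norm{b_1}^2+\lambda_1^2\bE\norm{p_1-z^*}^2\le4v_0+\tau^2/64 .
\]

\emph{Step 5: stopping.} Let $T$ be the first $k\le K$ with $\norm{a_k}>\tau$, and let $T=K+1$ if there is none. The event $\{T>k\}$ is in $\cF_k$ and implies $\norm{a_k}\le\tau$. By \eqref{eq:drift},
\[
\bE\norm{a_T}^2=\bE\norm{a_1}^2+\sum_{k=1}^K\bE\big[\mathbf 1\{T>k\}(\norm{a_{k+1}}^2-\norm{a_k}^2)\big]\le\frac{\tau^2}{64}+68V .
\]

\emph{Step 6: the test.} Let $e=\lambda_*\norm{p'-R^\cZ_{G/\lambda_*}(p_{K+1})}$. The test statistic $\lambda_*\norm{p_{K+1}-p'}$ differs from $r(p_{K+1})$ by at most $e$, and Lemma~\ref{lm:prox} gives $\bE e^2\le16v_0\le16V$. By Markov's inequality and \eqref{eq:V},
\[
\bP\big(\max\{\norm{a_T},\norm{b_{K+1}},e\}>\tau\big)\le\frac1{64}+\frac{(68+4+16)V}{\tau^2}<\frac1{32}.
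\]
Outside this event $T=K+1$, and $a_{K+1}-b_{K+1}\in A(w_{K+1})$ has norm at most $2\tau$. Lemma~\ref{lm:squares} and $\lambda_*\le\lambda_{K+1}$ then give
\[
r(p_{K+1})^2\le4\tau^2+\lambda_*^2\norm{p_{K+1}-w_{K+1}}^2\le5\tau^2 .
\]
The statistic is at most $(\sqrt5+1)\tau<4\tau$, so the attempt is accepted.

Conversely, acceptance always implies $r(p_{K+1})\le4\tau+e$. Hence $\bE[r(p_{K+1})^2\mathbf 1\{\text{accepted}\}]\le32\tau^2+32V\le33\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scsc}]
For $n$ below an absolute constant, the claims follow from Lemma~\ref{lm:gap}. Assume that $n$ is larger.

Since $\sum_{k\ge1}\pi_k<3$, attempt $j$ reads $3m_0+2\sum_{k=1}^Km_k\le n/2^j$ samples. Thus all batches can be fixed in advance as disjoint consecutive blocks of the dataset. Each call is $(\varepsilon,\delta)$-DP and depends on other batches only through earlier outputs. Privacy follows from Lemma~\ref{lm:dp}.

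The attempts are independent, so attempt $j$ is reached with probability at most $32^{1-j}$. In that attempt $\tau^2=16^jc_2^2L^2\alpha_\Lambda^2$. All attempts are rejected with probability at most $32^{-J}\le1/n$, and $r(z_0)\le L$. By Lemma~\ref{lm:attempt},
\[
\bE\,r(\tilde z)^2\le33c_2^2L^2\alpha_\Lambda^2\sum_{j\ge1}32^{1-j}16^j+\frac{L^2}n=\cO(L^2\alpha_\Lambda^2).
\]
Lemma~\ref{lm:gap} turns this into the stated bound on the gap.

In each attempt, the ratios $\ell/\lambda$ of the calls to $\Prox$ sum to at most $\kappa+\sum_{k\ge1}2^{-k}\kappa+\kappa=3\kappa$. An evaluation of $H_k$ takes at most two gradients, and the calls to $\Mean$ take $\cO(n)$ gradients in total. By Lemma~\ref{lm:prox} and $J=\cO(\log n)$, the gradient complexity is
\[
\cO(n/\gamma+\kappa n^\gamma\log^3n)\qquad\text{for every }\gamma\in(0,1].
\]
Take $\gamma=1/\log n$ for the general bound, and $\gamma=c/2$ when $\kappa=\cO(n^{1-c})$.
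\end{proof}

\subsection{Linear Time Algorithms with the Optimal Rate in Moderate Dimension}\label{app:moderate}

\begin{proof}[Proof of Theorem~\ref{thm:moderate}]
Fix a phase $k$ and condition on all earlier samples and noise. Let $w_t=(u_t,y_t)$ be the iterates obtained with exact resolvents from $w_0=(\tilde x_{k-1}/\omega,y_0)$. Put $\bar w=\frac1m\sum_{t=1}^mw_{t-1}$ and $\bar x_k=\frac\omega m\sum_{t=1}^mu_{t-1}\in\cX$.

\emph{Privacy.} By Lemma~\ref{lm:step}, each computed iterate is within $m\eta L/n\le\eta L$ of the exact one. Replacing one sample moves each exact iterate by at most $2\eta L$. The computed average therefore has sensitivity at most $4\omega\eta L$. All phases of both runs use disjoint batches, so Lemma~\ref{lm:dp} gives privacy. The same estimate and $1+16\nu^2\le17n^{1-1/M}$ give
\begin{equation}\label{eq:release}
\bE\norm{\tilde x_k-\bar x_k}^2\le\omega_k^2\eta^2L^2(1+16\nu^2)\le17\omega_{k+1}^2D^2 .
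\end{equation}

\emph{Utility of one phase.} We adapt the standard analysis of stochastic approximation \cite{NJLS} to implicit steps. For $w=(u,y)$ and $w'=(u',y')$, let
\[
\Gamma(w,w';\xi)=f^\omega(u,y';\xi)-f^\omega(u',y;\xi),\qquad\Gamma(w,w')=\bE_\xi\Gamma(w,w';\xi).
\]
Both are convex and $\sqrt2L$-Lipschitz in $w$. Put $g_t=g^\omega(w_t;\xi_t)$. Then $w_t=\Pi_{\cZ^\omega}(w_{t-1}-\eta g_t)$, so $\norm{w_t-w_{t-1}}\le\eta L$. Convexity-concavity gives $\Gamma(w_t,w';\xi_t)\le\ip{g_t}{w_t-w'}$, and hence
\[
\Gamma(w_{t-1},w';\xi_t)\le\ip{g_t}{w_{t-1}-w'}+3\eta L^2 .
\]
Integrate over $\xi_t$ with $w_{t-1}$ fixed, and let $\bar g_t$ be the resulting mean of $g_t$. Simultaneously for all $w'\in\cZ^\omega$,
\begin{equation}\label{eq:approx}
\Gamma(w_{t-1},w')\le\ip{\bar g_t}{w_{t-1}-w'}+3\eta L^2 .
\end{equation}
Expanding $\norm{w_t-w'}^2\le\norm{w_{t-1}-\eta g_t-w'}^2$ and summing gives
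\[
\sum_{t=1}^m\ip{g_t}{w_{t-1}-w'}\le\frac{\norm{w_0-w'}^2}{2\eta}+\frac{m\eta L^2}2 .
\]
Let $U=\sum_t(\bar g_t-g_t)$ and $W=\sum_t\ip{\bar g_t-g_t}{w_{t-1}-w_0}$. These are sums of martingale differences, so $\bE W=0$ and $\bE\norm U^2\le mL^2$. By Young's inequality,
\[
\sum_{t=1}^m\ip{\bar g_t-g_t}{w_{t-1}-w'}=W+\ip U{w_0-w'}\le W+\frac\eta2\norm U^2+\frac{\norm{w_0-w'}^2}{2\eta}.
\]
Summing \eqref{eq:approx} and using convexity, we obtain for all $w'\in\cZ^\omega$
\[
m\,\Gamma(\bar w,w')\le\frac{\norm{w_0-w'}^2}\eta+\frac72m\eta L^2+W+\frac\eta2\norm U^2 .
\]
Let $\Phi(x)=\max_{y\in\cY}F(x,y)$ and $\bar x_0=x^*$, where $z^*=(x^*,y^*)$ is a saddle point. Choose $w'=(\bar x_{k-1}/\omega_k,y')$, with $y'$ a maximizer of $F(\bar x_k,\cdot)$. Then
\[
\Gamma(\bar w,w')\ge\Phi(\bar x_k)-\Phi(\bar x_{k-1}),\qquad
\norm{w_0-w'}^2\le\frac{\norm{\tilde x_{k-1}-\bar x_{k-1}}^2}{\omega_k^2}+D^2 .
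\]
The last expression has expectation at most $18D^2$. This follows from \eqref{eq:release} if $k\ge2$, and from $\omega_1=1$ if $k=1$. Since $m\ge n/(4M)$,
\[
\bE[\Phi(\bar x_k)-\Phi(\bar x_{k-1})]\le\frac{18D^2}{\eta m}+4\eta L^2\le76M\frac{LD}{\sqrt n}.
\]

\emph{Utility of the output.} The function $\Phi$ is $L$-Lipschitz and $\omega_{M+1}=n^{-1/2}$. Summing over the phases and applying \eqref{eq:release} with $k=M$ gives
\[
\bE\Phi(\tilde x_M)-F(z^*)\le(76M^2+\sqrt{17})\frac{LD}{\sqrt n}\le81M^2\frac{LD}{\sqrt n}.
\]
The second run gives the same bound on $F(z^*)-\bE\min_xF(x,\tilde y_M)$. Adding the two bounds proves the claim on the gap.

\emph{Complexity.} There are at most $n$ steps, each with $q=\eta\ell=\beta/\sqrt n$. By Lemma~\ref{lm:step}(b), a step costs $\cO((1+q)\log n)$ gradients in general, and $\cO(1+1/c)$ gradients if $q\le n^{-c}$.
\end{proof}

\end{document}
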